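# A Shorter Case for Policy Counting: Solving DecPOMDPs by Multiplying Out

Claude

*Autonomous unpublished manuscript*

**Abstract.** Decentralised partially observable Markov decision processes (DecPOMDPs) describe teams of agents acting on private observations. Karabulut and Braun recently showed that they are tractable in the number of agents if the agents form a fixed number of interchangeable classes and the horizon, actions, and observations are fixed. However, their proof tracks nested histograms, one for every policy and observation history. In this paper, we derive tractability from a single identity: the utility of a joint policy is a linear function of a product of polynomials, one per agent. Commutativity shows that policies can be counted, and multiplying out evaluates them. This also lowers the exponent of the evaluation cost from doubly exponential to linear in the horizon. The guarantees for policy-counted dynamic programming follow.

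## 1 Introduction

When many agents share a task, each of them usually has to act on a private and noisy view of the world. Decentralised partially observable Markov decision processes (DecPOMDPs) model this situation and ask for one policy per agent such that the expected reward of the team is maximal [10].

The number of joint policies, however, is exponential in the number $N$ of agents, and so is the number of terms in the utility of each. Hansen et al. [2] reduce the search by dynamic programming with pruning, and Szer et al. [12] use heuristic search. Both methods remain exponential in $N$ in the worst case.

A second line of work exploits interchangeable agents. Building on counting in lifted inference [8], Braun et al. [1] encode actions and observations by histograms, which makes the model small but leaves the policy space exponential. Nguyen et al. [9] plan with counts in collective decentralised MDPs, and Wang and Lawry [13] study which symmetries preserve policy evaluation. Karabulut and Braun count policies, first in stochastic games [5] and then in DecPOMDPs [6]. The main result of [6] is that such *policy-counted* DecPOMDPs are tractable in $N$. Their proof, the only one we know of, splits the agents recursively by policy and observation history and bounds the resulting space of histograms.

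We prove the same result with a tool from action-graph games. There, Jiang, Leyton-Brown, and Bhat [3,4] compute the distribution of action counts by adding one independently randomising player at a time, which amounts to multiplying polynomials. Sonu et al. [11] carry this over to interactive POMDPs with factored beliefs. In a DecPOMDP, observations may be correlated and agents interact through the state, so the probabilities do not factorise. Our step is to let the polynomials merely *list* what each agent may see and do over the whole horizon, and to apply the probabilities after multiplying. This gives three contributions: (i) a product formula for the utility, proved by the distributive law, (ii) a proof of tractability without nested histograms or multinomial coefficients, with a smaller evaluation cost, and (iii) the equivalence and runtime results for policy-counted dynamic programming as consequences. No result of [6] is assumed.

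Section 2 recalls DecPOMDPs and dynamic programming. Section 3 describes the known result, Section 4 gives the new argument, and Section 5 applies it to dynamic programming. Section 6 concludes.

## 2 Preliminaries

This section fixes notation for DecPOMDPs and recalls dynamic programming.

### 2.1 Decentralised POMDPs

Bold symbols are tuples with one entry per agent, and superscripts on states and observations are time steps.

**Definition 1.** A *ground DecPOMDP* $M$ consists of

- $N$ agents, each with finite sets of actions and observations,
- a finite state set $S$ with a prior $b$,
- a transition function $T(s',s,\boldsymbol a)=P(s'\mid s,\boldsymbol a)$,
- a sensor function $\Omega(\boldsymbol o,s',\boldsymbol a)=P(\boldsymbol o\mid s',\boldsymbol a)$,
- a reward function $R(s,\boldsymbol a)$, and
- a horizon $\tau\ge1$.

The model of [6] is the case in which $\Omega$ ignores $\boldsymbol a$. A *policy* $\pi$ of depth $d$ maps each local observation sequence of length less than $d$ to an action. It is a tree with root action $\pi(\bot)$ and a subtree $\pi.\omega$ for each observation $\omega$. The *value* of a joint policy $\boldsymbol\pi$ is its expected total reward when started in state $s$. With $\boldsymbol a=\boldsymbol\pi(\bot)$, it satisfies

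$$V(s,\boldsymbol\pi)=R(s,\boldsymbol a)+\sum_{s'}T(s',s,\boldsymbol a)\sum_{\boldsymbol o}\Omega(\boldsymbol o,s',\boldsymbol a)\,V(s',\boldsymbol\pi.\boldsymbol o),\tag{1}$$

where only the first term is present at depth 1. The *utility* of a joint policy of depth $\tau$ is $U_M(\boldsymbol\pi)=\sum_s b(s)V(s,\boldsymbol\pi)$. Solving $M$ means finding the maximum utility and a joint policy that attains it.

### 2.2 Dynamic Programming

Dynamic programming [2] keeps a set of trees for each agent and performs three steps for $d=1,\dots,\tau$. The *backup* builds all trees of depth $d$ whose subtrees have survived. The *value computation* fills a matrix for each agent, with a row for each of its trees and a column for each combination of a state and trees of the other agents. *Pruning* deletes dominated trees, one at a time, until none is dominated. A row is *dominated* if, for every distribution over the columns, some other row has at least the same expected value. This is decided by a linear programme (App. A). Hansen et al. [2] prove that the surviving trees of depth $\tau$ contain an optimal joint policy.

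## 3 A Case of Nested Histograms

We state the setting of [6] and then look at the result proved there.

### 3.1 Assumptions & Definitions

The agents are divided into partitions $\mathfrak I_1,\dots,\mathfrak I_K$, and there are two assumptions. First, the members of $\mathfrak I_k$ share an action set $A_k$ and an observation set $O_k$. Second, $T$, $R$, and $\Omega$ do not change if the actions, or the observations, are permuted within a partition.

We rename symbols so that these $2K$ sets are disjoint. The *histogram* $[\boldsymbol v]$ of a tuple records how often each symbol occurs in it. The second assumption then says exactly that the three functions depend on $\boldsymbol a$ and $\boldsymbol o$ only through $[\boldsymbol a]$ and $[\boldsymbol o]$.

**Definition 2 ([6]).** The *policy-counted DecPOMDP* $\bar M$ represents $M$ by the tables

$$\bar T(s',s,[\boldsymbol a])=T(s',s,\boldsymbol a),\quad \bar R(s,[\boldsymbol a])=R(s,\boldsymbol a),\quad \bar\Omega([\boldsymbol o],s',[\boldsymbol a])=\Omega(\boldsymbol o,s',\boldsymbol a).$$

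A *joint counted policy* $h=[\boldsymbol\pi]$ records how many members of each partition follow each tree.

Let $a=\max_k|A_k|$ and $o=\max_k|O_k|$. A partition has at most $p=a^{1+o+\dots+o^{\tau-1}}$ trees of depth $\tau$. Since the last count of a histogram is determined by the others, for any given $n\le N$,

$$\#\{\text{histograms of $n$ agents over $r$ symbols}\}\le(N+1)^{r-1}.\tag{2}$$

In particular, the tables have size polynomial in $N$ for fixed $K$, $a$, and $o$.

### 3.2 The Known Tractability Result

In [6], counted policies are evaluated by the following recursion. We need it only to confirm that we compute the same quantity.

Let $G$ be a list of groups, where group $j$ has $m_j$ agents of one partition, all following the tree $\pi_j$. Let $\alpha$ be the histogram of all root actions. A *split* $c$ specifies how many members $c_{j,\omega}$ of group $j$ observe $\omega$. It determines an observation histogram $\beta_c$, a list $G.c$ of new groups with trees $\pi_j.\omega$ and sizes $c_{j,\omega}$, and a coefficient $\mathit{Mul}(c)=\prod_j\big(m_j!/\prod_\omega c_{j,\omega}!\big)$. Then

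$$\bar V(s,G)=\bar R(s,\alpha)+\sum_{s'}\bar T(s',s,\alpha)\sum_c \mathit{Mul}(c)\,\bar\Omega(\beta_c,s',\alpha)\,\bar V(s',G.c),\tag{3}$$

again with only the first term at depth 1, and $U_{\bar M}(h)=\sum_s b(s)\bar V(s,h)$. For dynamic programming, [6] also merges the groups of $G.c$ that have the same tree.

For fixed $K$, $a$, $o$, and $\tau$, Karabulut and Braun show that $M$ and $\bar M$ have the same maximum utility, and that the number of counted policies and the cost of evaluating one are polynomial in $N$. Hence $\bar M$ is tractable in $N$ [6, Thms. 4 and 5, Cor. 2].

The splitting is costly. For $K=1$ and $o,\tau\ge2$, put $N/p$ agents on each tree. The first step of (3) alone then has at least $(N/p+1)^p$ splits, and $p$ is doubly exponential in $\tau$.

## 4 Removing the Nesting by Multiplying Out

The environment never sees which policy an agent follows or what that agent has observed before. It only sees the action and observation counts of each step. We record just these counts, as the exponents of a monomial.

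### 4.1 Policy Polynomials

Consider a policy that performs $u$, and then performs $u$ after observing $x$ and $v$ after observing $y$. With subscripts for time steps, the polynomial $f=u_0(x_1u_1+y_1v_1)$ lists its two branches. For two agents following it,

$$f^2=u_0^2\,(x_1^2u_1^2+2\,x_1y_1u_1v_1+y_1^2v_1^2).$$

The exponents say how many agents see and do what at each step. The coefficients say how many joint observations lead to these counts.

In general, take a commuting variable $z_{t,e}$ for each step $t$ and each action or observation $e$.

**Definition 3.** The *policy polynomial* of a depth-$\tau$ tree $\pi$ of partition $\mathfrak I_k$ has one monomial per branch:

$$f_\pi=\sum_{\sigma\in O_k^{\tau-1}}\mu(\pi,\sigma),\qquad \mu(\pi,\sigma)=z_{0,\pi(\bot)}\prod_{t=1}^{\tau-1}z_{t,\sigma^t}\,z_{t,\pi(\sigma^1,\dots,\sigma^t)}.$$

**Definition 4.** A *trace* $\theta$ consists of histograms $\alpha^0,\dots,\alpha^{\tau-1}$ of joint actions and $\beta^1,\dots,\beta^{\tau-1}$ of joint observations. We identify it with the monomial in which the exponent of $z_{t,e}$ is the count of $e$ at step $t$. Its *weight* is

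$$w(\theta)=\sum_{s^0,\dots,s^{\tau-1}}b(s^0)\left(\prod_{t=1}^{\tau-1}\bar T(s^t,s^{t-1},\alpha^{t-1})\,\bar\Omega(\beta^t,s^t,\alpha^{t-1})\right)\left(\sum_{t=0}^{\tau-1}\bar R(s^t,\alpha^t)\right).\tag{4}$$

We extend $w$ linearly to linear combinations of traces.

### 4.2 Utility Calculation

The polynomials contain no probabilities or rewards, and $w$ contains no policies. Together they give the utility.

**Lemma 1.** *Every joint policy $\boldsymbol\pi$ satisfies $U_M(\boldsymbol\pi)=w(f_{\pi_1}f_{\pi_2}\cdots f_{\pi_N})$.*

The proof, in App. B.1, is one application of the distributive law. The main theorem follows because the product ignores the order of its factors and has few monomials.

**Theorem 1.** *Let $M$ satisfy the assumptions of Section 3.1, and let $B=(N+1)^{K\tau(a+o-2)}$.*

1. *There are at most $(N+1)^{K(p-1)}$ joint counted policies.*
2. *All joint policies with the same counted policy $h$ have the same utility. It can be computed from $h$ and $\bar M$ with $O\big((No^{\tau-1}+\tau^2|S|^2)B\big)$ arithmetic operations.*
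3. *For fixed $K$, $a$, $o$, and $\tau$, the maximum utility of $M$ and an optimal joint policy can be computed from $\bar M$ in time polynomial in $N$ and the size of the tables.*

The full proof is in App. B.2 and does not use (3). The exponent of the evaluation cost is now linear in $\tau$. It remains to match the notation of [6].

**Proposition 1.** *With or without merging of groups, $U_{\bar M}([\boldsymbol\pi])=U_M(\boldsymbol\pi)$. Hence $M$ and $\bar M$ have the same maximum utility, and Theorem 1 evaluates and maximises $U_{\bar M}$.*

App. B.3 checks this by collecting equal terms, as in [6].

## 5 Policy-Counted Dynamic Programming

The policy-counted operator of [6] keeps one set $Q_k$ of trees per partition. The matrix of partition $k$ has a row for each $\pi\in Q_k$. It has a column for each state $s$ and each counted policy $h$ over the current trees, for all agents but one member of $\mathfrak I_k$. The entry is $\bar V(s,h\oplus\pi)$, where $\oplus$ adds one agent following $\pi$. Backup and pruning act on the sets $Q_k$.

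Which trees survive ground pruning depends on the order of deletions, for instance when values tie. A comparison therefore has to match the orders. Call a ground run *partition-wise* if it deletes each pruned tree for all members of the partition consecutively.

**Theorem 2.** *Every run of policy-counted dynamic programming on $\bar M$ corresponds to a partition-wise ground run on $M$ with the same values and surviving trees at each depth, and vice versa. For fixed $K$, $a$, $o$, and $\tau$, it takes time polynomial in $N$ and the size of the tables.*

App. B.4 gives the proof, which observes that a ground matrix is a counted matrix with repeated columns. Together with the result of Hansen et al. stated in Section 2.2, this gives correctness.

**Corollary 1.** *Policy-counted dynamic programming retains an optimal joint policy.*

The corollary needs the domination test of Section 2.2. App. A explains how the test displayed in [6] differs. App. C illustrates the product formula on DecTiger.

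## 6 Conclusion

With interchangeable agents, the utility of a joint policy is a linear function of the product of the agents' policy polynomials. This one fact yields both the reduction to counted policies and their evaluation in polynomial time, and thus tractability in the number of agents. The exponent for evaluation becomes linear in the horizon. The search over counted policies still has a doubly exponential exponent, and we leave open whether it can be reduced as well.

## A Linear Programme

Let $W$ be a ground or counted matrix with at least two rows. Row $\pi$ is dominated exactly if the following programme has optimum at most 0:

$$\text{maximise }\delta\quad\text{subject to}\quad q\ge0,\quad\sum_\ell q_\ell=1,\quad\sum_\ell q_\ell\,(W_{\pi,\ell}-W_{\pi',\ell})\ge\delta\ \text{ for all }\pi'\ne\pi.$$

The pruning conditions displayed in [6] quantify over single columns instead of distributions. Theorem 2 and its proof hold unchanged for that test, but Corollary 1 does not. Take one agent, horizon 1, two equally likely states, and three actions with reward vectors $(3,0)$, $(0,3)$, and $(2,2)$. The third action is beaten in each column, yet it is the only optimal one.

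## B Full Proofs

### B.1 Full Proof of Lemma 1

Fix an observation sequence $\sigma_i$ for every agent $i$. The policies then determine all actions. Exponents add under multiplication, so the trace of these actions and observations is $\theta=\prod_i\mu(\pi_i,\sigma_i)$.

By Definition 2, the summand of (4) for $s^0,\dots,s^{\tau-1}$ is the probability that these states and the sequences $\sigma_1,\dots,\sigma_N$ occur, times the total reward then received. The expected total reward is therefore

$$U_M(\boldsymbol\pi)=\sum_{\sigma_1,\dots,\sigma_N}w\Big(\prod_i\mu(\pi_i,\sigma_i)\Big)=w\Big(\prod_i\sum_{\sigma_i}\mu(\pi_i,\sigma_i)\Big)=w\Big(\prod_i f_{\pi_i}\Big).\qquad\square$$

### B.2 Full Proof of Theorem 1

*Policy space.* Apply (2) with $r\le p$ to each partition.

*Evaluation.* By Lemma 1 and commutativity, the utility is $w\big(\prod_\pi f_\pi^{h(\pi)}\big)$, which depends only on $h$.

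Multiply the $N$ factors one at a time, collecting equal monomials. A monomial of a partial product consists, for each partition, of $\tau$ action histograms and $\tau-1$ observation histograms of the agents included so far. By (2), there are at most $B$ such monomials. Each factor has at most $o^{\tau-1}$ terms, so the whole product takes at most $No^{\tau-1}B$ additions of coefficients.

Now apply $w$ to each monomial. For each of the $\tau$ reward terms in (4), the sum over states is a chain of $O(\tau)$ matrix–vector products of dimension $|S|$. One weight thus takes $O(\tau^2|S|^2)$ operations.

*Solution.* Evaluate every counted policy, take a best one, and hand out trees to agents according to its counts. By the second claim, no joint policy has a higher utility.

For fixed parameters, this takes polynomially many operations. For rational input, the numbers have polynomial length as well. The coefficients are integers of size at most $o^{N\tau}$, and every other number is a sum of polynomially many products of at most $2\tau$ input numbers and one coefficient. $\square$

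### B.3 Full Proof of Proposition 1

We show by induction on the depth that $\bar V(s,G)=V(s,\boldsymbol\pi)$ whenever the agents under $\boldsymbol\pi$ can be divided into groups as listed in $G$. At depth 1, both sides equal $\bar R(s,\alpha)$.

At greater depth, fix such a division. Exactly $\mathit{Mul}(c)$ joint observations $\boldsymbol o$ induce a given split $c$. For each of them, $[\boldsymbol o]=\beta_c$, and $G.c$, merged or not, lists a division of the agents under $\boldsymbol\pi.\boldsymbol o$. Hence $V(s',\boldsymbol\pi.\boldsymbol o)=\bar V(s',G.c)$, and collecting these terms turns (1) into (3). Averaging over $b$ gives the claim. $\square$

### B.4 Full Proof of Theorem 2

*Equivalence.* Suppose that, for every $k$, all members of $\mathfrak I_k$ hold the set $Q_k$. This is true initially and is preserved by backups. Apply Proposition 1 with the current depth as horizon and a prior concentrated on one state. It shows that the matrix of each member consists of the columns of its partition's matrix, each occurring at least once.

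Repeating columns does not affect domination. So a tree is dominated for the partition exactly if it is dominated for each member, and the two operators stop pruning under the same condition.

If a dominated tree has been deleted for some members, the matrix of the next member has the same rows as before and a subset of its columns. The tree is thus still dominated there. One counted deletion therefore corresponds to $|\mathfrak I_k|$ legal ground deletions, after which the supposition holds again. Conversely, the first deletion of such a block certifies the counted deletion.

*Runtime.* At each of the $\tau$ depths, there are at most $Kp$ trees and hence $O((Kp)^2)$ domination tests, independently of $N$. By (2), each matrix has polynomially many entries, and Theorem 1 computes each in polynomial time. Each test is then a linear programme of polynomial size, which is solvable in polynomial time [7].

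The conclusion also holds if the entries are computed by (3). A split consists of at most $Kpo^{\tau-1}$ numbers between 0 and $N$, so that recursion has polynomial branching and constant depth. $\square$

## C DecTiger Example

In DecTiger [14], a tiger is behind the left or the right door with equal probability. Two agents listen ($li$), open the left door ($ol$), or open the right door ($or$). If both listen, the reward is $-2$, the tiger stays, and each independently hears it on the correct side ($hl$ or $hr$) with probability $0.85$. Jointly opening the safe door gives $20$, jointly opening the tiger's door gives $-50$, and opening different doors gives $-100$.

Let $\tau=2$, and let both agents listen and then open the door opposite to the sound. Then $f=li_0\,(hl_1\,or_1+hr_1\,ol_1)$, and $f^2$ has three traces:

| Trace | Coefficient | Weight |
|---|---|---|
| $li_0^2\,hl_1^2\,or_1^2$ | 1 | $\tfrac12(0.7225\cdot18-0.0225\cdot52)=5.9175$ |
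| $li_0^2\,hl_1\,hr_1\,ol_1\,or_1$ | 2 | $-0.1275\cdot102=-13.005$ |
| $li_0^2\,hr_1^2\,ol_1^2$ | 1 | $5.9175$ |

The utility is $w(f^2)=-14.175$, in agreement with (1).

For $N$ agents with these action and observation sets and $\tau=3$, there are $p=2187$ trees. The first step of (3) can then have at least $(N/2187+1)^{2187}$ splits, whereas Theorem 1 evaluates any counted policy with $O(N^{10})$ operations.
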